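# Exploration with Compatible Critics: When Is It Enough to Evaluate the Actor's Own Policies?

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of actor-critic methods asks one thing of the critic: it should represent the advantage functions of the policies that the actor can play. Global guarantees under this condition typically rely on coverage or a simulator, whereas guarantees for exploration rely on much stronger models, such as linear MDPs. We show that the classical condition is itself enough for exploration, provided that the actor has separate parameters at each step. First, for any such actor, we compete with the best policy in its class using $\widetilde{\mathcal O}(\epsilon^{-2})$ episodes, with polynomial dependence on the other parameters and tolerance to inverse-polynomial critic error. Second, for log-linear actors with action biases and an exactly realizable critic, we find an $\epsilon$-optimal policy in polynomial time. This holds for stochastic transitions, with no simulator or optimization oracle. Third, we prove that separate parameters cannot be dispensed with in general. Over horizon $H$, a smooth actor that shares parameters across steps can require $2^{\Omega(\sqrt H)}$ episodes, although its critic has error $2^{-\Omega(\sqrt H)}$.

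## 1 Introduction

An actor-critic method improves a parametric policy using a learned estimate of that policy's advantage function. Sutton et al. (1999) and Konda and Tsitsiklis (1999) identified the natural critic for this purpose: a linear function of the actor's score, known as the *compatible* critic. When this critic is accurate, natural policy gradient (Kakade, 2001) converges globally. These analyses, however, assume a well-spread state distribution or a non-degenerate Fisher matrix (Agarwal et al., 2021; Liu et al., 2020). They do not explain how to reach states that the initial policy almost never visits.

Methods that do explore ask more of the critic. Agarwal et al. (2020) require it to fit the values of exploration bonuses. Lin et al. (2026) give an optimistic actor-critic with log-linear policies for linear MDPs (Jin et al., 2020), where the backup of every bounded function is linear. Other work assumes linear Bellman completeness (Golowich and Moitra, 2024; Fan, 2026), or linear $Q$-functions for all policies, including those that the actor cannot represent (Weisz et al., 2023).

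**Table 1.** Guarantees without coverage assumptions. All rows have polynomial sample complexity.

| Work | What must be linear | Access | Computation |
|---|---|---|---|
| Lin et al. (2026) | rewards and transitions | episodes | polynomial, given a coreset |
| Fan (2026) | backups of all linear $Q$-functions | episodes | polynomial |
| Yin et al. (2022) | $Q^\pi$ for all $\pi$ | simulator | polynomial |
| Weisz et al. (2023) | $Q^\pi$ for all $\pi$ | episodes | inefficient |
| Mhammedi (2024) | $Q^\pi$ for all $\pi$ | episodes | classification oracle |
| Ke et al. (2026) | $Q^\pi$ for all $\pi$ | episodes, deterministic transitions | polynomial |
| Theorem 6.1 | advantages of any step-wise class | episodes | inefficient |
| Theorem 6.2 | advantages of log-linear policies with biases | episodes | polynomial |

This gap leads to the following question:

> *Is a critic that can evaluate only the actor's own policies enough for efficient exploration?*

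The answer depends on how the actor is parameterized.

**Contribution 1.** In Section 3, we give an optimistic framework for any actor whose decision rules are chosen separately at each step. It competes with the best policy in the class at rate $\widetilde{\mathcal O}(\epsilon^{-2})$. The state values and the transitions are otherwise unrestricted.

**Contribution 2.** In Sections 4 and 5, we give a polynomial-time algorithm for log-linear actors. The obstacle is that the critic need not be able to evaluate an exploration bonus. We fit an *inverse model* that predicts earlier features from later ones, and show that its predictions define rewards that the critic can evaluate.

**Contribution 3.** In Section 6.3, we prove an exponential lower bound for a smooth nonlinear actor with shared parameters. Its critic error is far below the level that Contribution 1 tolerates. Hence, small compatible approximation error alone cannot replace coverage for general parameterizations.

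## 2 Preliminaries

**Finite-Horizon MDP.** We consider a measurable state space, $A\ge2$ actions, horizon $H$, and rewards $r_h\in[0,1]$. The transitions, rewards and initial distribution are unknown. A *decision rule* $p$ maps states to action distributions, and $F(s,p):=\mathbb E_{a\sim p(s)}F(s,a)$. A policy is a sequence of $H$ rules.

For a reward sequence $f=(f_h)$, we write $Q_h^{\pi,f}$ for the action values and $J^f(\pi)$ for the expected return. We omit $f$ when $f=r$. The performance difference lemma (Kakade and Langford, 2002), which also holds from any intermediate state, says that
$$J^f(\pi')-J^f(\pi)=\sum_h\mathbb E^{\pi'}\big[Q_h^{\pi,f}(s_h,\pi_h')-Q_h^{\pi,f}(s_h,\pi_h)\big].\tag{1}$$

**Learning Objective.** The learner observes complete episodes and outputs a policy. A policy is $\epsilon$-optimal if its return is within $\epsilon$ of the optimal return $J^\star$. Running time counts real arithmetic operations, random draws and feature evaluations.

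**Critic.** We are given features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|\le1$. A policy class is *step-wise* if it is a product $\Pi=\Pi_1\times\dots\times\Pi_H$.

**Assumption 2.1 (Own-Policy Realizability).** There are known $W\ge1$ and $\zeta\ge0$ with the following property. For every $\pi\in\Pi$ and $h$, some function $b$ and some $\theta_h^\pi$ with $\|\theta_h^\pi\|\le W$ satisfy
$$|Q_h^\pi(s,a)-b(s)-\phi_h(s,a)^\top\theta_h^\pi|\le\zeta\quad\text{for all }(s,a).$$

Since $Q_h^\pi$ depends only on $\pi_{h+1},\dots,\pi_H$, we choose $\theta_h^\pi$ to depend only on these rules. The classical condition uses the actor's score as the feature map.

**Definition 2.1 (Compatible Actor).** Consider differentiable policies $\pi^\vartheta$, where $\vartheta$ ranges over a convex set of radius $R$. The actor is $(\zeta,W,G)$-*compatible* if $\|\nabla_\vartheta\log\pi_h^\vartheta(a|s)\|\le G$ everywhere and, for every $\vartheta$ and $h$, some $w$ with $\|w\|\le W$ satisfies
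$$\big|Q_h^{\pi^\vartheta}(s,a)-Q_h^{\pi^\vartheta}(s,\pi_h^\vartheta)-w^\top\nabla_\vartheta\log\pi_h^\vartheta(a|s)\big|\le\zeta\quad\text{for all }(s,a).$$

**Log-Linear Policy.** The class $\Pi_{\rm lin}$ uses a softmax layer with weights and biases at each step:
$$\pi_h(a|s)\propto\exp\big(\phi_h(s,a)^\top w_h+c_h(a)\big),\qquad w_h\in\mathbb R^d,\quad c_h\in\mathbb R^A.$$
Let $z_h^{ab}(s):=\phi_h(s,a)-\phi_h(s,b)$, and let $Z_h$ be the span of these differences. The efficient algorithm uses the following normalization.

**Assumption 2.2 (Scaling).** For a known $B\ge1$, every $\theta\in Z_h$ satisfies $\|\theta\|\le B\sup_{s,a,b}|z_h^{ab}(s)^\top\theta|$.

This adapts the normalization of Golowich and Moitra (2024) to differences. If a $G$-optimal design on the differences is available, recentering and rescaling the features gives $B=\sqrt d$.

**Remark 2.1.** Assumption 2.1 holds for every class when all policies have linear $Q$-functions. Under linear Bellman completeness, it holds for greedy linear policies with suitable tie-breaking (Golowich and Moitra, 2024).

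It is strictly weaker than both conditions. Let the actions be $\pm1$, let the state record all past actions, and set $\phi_h(s,a)=a$. Pay only the final reward $\frac12+\frac1{2H}\sum_ha_h$. Log-linear policies ignore the state, so Assumption 2.1 holds with $d=1$ and $\zeta=0$. These features are not Bellman complete, since the final reward is not linear in them. Moreover, the advantages of all policies at step $H-1$ span a space of dimension $2^{H-2}$.

## 3 A General Optimistic Framework with Parametric Policies

In this section, $\Pi$ is any finite step-wise class satisfying Assumption 2.1. Fix a base policy $\pi^0\in\Pi$, and let $u_h^p(s):=\phi_h(s,p)-\phi_h(s,\pi_h^0)$. For an actor $\pi$ and a critic $\theta=(\theta_1,\dots,\theta_H)$, define the *corrected return*
$$R_h^{\pi,\theta}:=\sum_{t=1}^Hr_t+\sum_{t>h}u_t^{\pi_t}(s_t)^\top\theta_t,\qquad 0\le h\le H.$$
When the actions after step $h$ come from $\pi^0$, the second sum estimates what $\pi$ would have gained over them.

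Let $\rho[h]$ follow a policy $\rho$ through step $h$ and follow $\pi^0$ afterwards. For a function $Y$ of the trajectory, define
$$\Delta_h^\rho[Y]:=\mathbb E^{\rho[h]}Y-\mathbb E^{\rho[h-1]}Y,\qquad \psi_h^\rho:=\mathbb E^{\rho}\,u_h^{\rho_h}(s_h).$$
The *residual* of $(\pi,\theta)$ on $\rho$ is
$$\mathcal E_h^\rho(\pi,\theta):=(\psi_h^\rho)^\top\theta_h-\Delta_h^\rho[R_h^{\pi,\theta}].$$

**Lemma 3.1.** For all $\pi,\rho\in\Pi$ and all $\theta$:

1. $\mathbb E^{\pi^0}R_0^{\pi,\theta}-J(\pi)=\sum_h\mathcal E_h^\pi(\pi,\theta)$.
2. $|\mathcal E_h^\rho(\pi,\theta^\pi)|\le4H\zeta$ and $|\mathbb E^{\pi^0}R_0^{\pi,\theta^\pi}-J(\pi)|\le2H\zeta$.

For an incorrect critic, the residual need not be linear in $\psi_h^\rho$. The next lemma shows that any failure of linearity gives a linear constraint on all correct critics. This is where the product structure is used.

**Lemma 3.2.** Let $\mathsf N=\sum_kc_k\Delta_h^{\rho_k}$ with $\rho_k\in\Pi$, and let $\varepsilon_c=4H\zeta\|c\|_1+W\|\sum_kc_k\psi_h^{\rho_k}\|$. Then $|\mathsf N[\sum_tr_t]|\le\varepsilon_c$. Moreover, for all $t>h$, $p\in\Pi_t$ and $\pi\in\Pi$,
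$$\big|\mathsf N[u_t^p(s_t)]^\top\theta_t^\pi\big|\le2\varepsilon_c.$$

Fix an accuracy $\xi\in(0,1)$. A vector $v$ is *spanned* by a list $(v_k)$ if $v^\top V^{-1}v\le1$, where $V=\xi^2I+\sum_kv_kv_k^\top$. Its *coefficients* are $\alpha_k=v_k^\top V^{-1}v$. Let $D$ be the least positive integer with $2^D>(1+64D^2/\xi^2)^d$, and let $\beta=4H\zeta+2HW\xi$. Hats denote empirical means.

> **Algorithm 1: Optimistic Actor-Critic with Cuts**
>
> Collect a batch of episodes from $\pi^0$. Start with empty lists of policies $\mathcal L_h$ and vectors $\mathcal C_h$. Repeat:
>
> 1. Maximize $\widehat{\mathbb E}^{\pi^0}R_0^{\pi,\theta}$ over $\pi\in\Pi$ and $\theta$, subject to the following for all $h$:
>    - $\|\theta_h\|\le W$;
>    - $|\widehat{\mathcal E}_h^\rho(\pi,\theta)|\le\beta$ for $\rho\in\mathcal L_h$;
>    - $|v^\top\theta_h|\le5\sqrt D\beta$ for $v\in\mathcal C_h$.
> 2. Collect a batch from each of $\pi[0],\dots,\pi[H]$.
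> 3. For each $h$, append $\pi$ to $\mathcal L_h$ if $\widehat\psi_h^\pi$ is not spanned by $(\widehat\psi_h^\rho)_{\rho\in\mathcal L_h}$. Otherwise, take its coefficients $\alpha_\rho$. For each $t>h$, form
> $$v_{h,t}=\Big(\widehat\Delta_h^\pi-\sum_\rho\alpha_\rho\widehat\Delta_h^\rho\Big)[u_t^{\pi_t}(s_t)],$$
> and append it to $\mathcal C_t$ if it is not spanned by $\mathcal C_t$.
> 4. If nothing was appended, return $\pi$.

Optimistic elimination goes back to Jiang et al. (2017). Learning constraints on the critic from failures of linearity is due to Weisz et al. (2023). Lemma 3.2 derives such constraints from the policies in $\Pi$ alone.

## 4 Designing an Efficient Actor: Perturbed Greedy Policies

Step 1 above is a non-convex search. We now develop an efficient alternative for $\Pi=\Pi_{\rm lin}$, under Assumptions 2.1 and 2.2 with $\zeta=0$.

All tolerances are powers of one parameter $\kappa\in(0,1/2)$, and $\lambda:=\kappa^{42}$. We write $X\lesssim Y$ when $X$ is at most $Y$ times a fixed polynomial in $d,A,H,B$ and $\log(1/\kappa)$. The lemmas assume that all empirical estimates meet their stated tolerances.

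### 4.1 Admissible Rewards

The algorithm maintains a list $\Psi$ of policies, called the *cover*. The behavior policy $\mu$ draws a member of $\Psi$ and a time $\tau\in[H]$ uniformly. It follows that member before step $\tau$ and acts uniformly from then on. Define
$$x_h(s,a):=\frac1A\sum_bz_h^{ab}(s),\qquad C_h(s):=\frac1A\sum_ax_h(s,a)x_h(s,a)^\top,\qquad\Sigma_h:=\mathbb E^\mu C_h(s_h).$$
We estimate $\Sigma_h$ within $\lambda$ in operator norm and set $\Lambda_h=\widehat\Sigma_h+\lambda I$. Thus,
$$\Sigma_h\preceq\Lambda_h\preceq\Sigma_h+2\lambda I,\qquad\Lambda_h\succeq\lambda I.\tag{2}$$

For $\sigma\ge0$, the policy $\mathrm{Greedy}(w,\sigma)$ draws a fresh $g\sim\mathcal N(0,\Lambda_h^{-1})$ at step $h$. It then plays a uniformly chosen maximizer of $\phi_h(s,a)^\top(w_h+\sigma g)$.

We may take $\theta_h^\pi\in Z_h$. Define the unknown subspace
$$\Theta_h:=\operatorname{span}\{\theta_h^\pi:\pi\in\Pi_{\rm lin}\}.$$

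**Definition 4.1.** A bounded reward $f$ is *admissible* if the following holds for every policy $\pi$ made of log-linear or perturbed greedy rules. For each $h$, some $\theta_h^{\pi,f}\in\Theta_h$ satisfies
$$Q_h^{\pi,f}(s,a)-Q_h^{\pi,f}(s,b)=z_h^{ab}(s)^\top\theta_h^{\pi,f}\quad\text{for all }s,a,b.$$

**Lemma 4.1.** The true reward is admissible. So is the reward $F(z_h^{ab}(s_h))$ paid at step $h$, for any actions $a,b$ and any bounded Borel function $F$ that vanishes on $\Theta_h^\perp$.

Sums of admissible rewards are admissible. By backward induction, $\mathrm{Greedy}(\theta^\star,0)$ is optimal for some $\theta_h^\star\in\Theta_h$ that represent the differences of $Q_h^\star$. These vectors satisfy $\|\theta_h^\star\|\le BH$.

### 4.2 Controlling the Error in Unexplored Directions

> **Algorithm 2: $\mathrm{Actor}(f)$**, for a nonnegative reward with total at most $L$
>
> For $h=H,\dots,1$:
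>
> 1. Follow $\mu$ before step $h$, act uniformly at step $h$, and follow $\widehat\pi$ afterwards.
> 2. Estimate $\mathbb E[x_h(s_h,a_h)\sum_{t\ge h}f_t]$ within $\lambda L$. Multiply the estimate by $\Lambda_h^{-1}$ to obtain the critic $w_h$.
> 3. Let $\widehat\pi_h$ be the step-$h$ rule of $\mathrm{Greedy}(w,\kappa^5)$.

This is policy search by dynamic programming (Bagnell et al., 2003) with randomized values (Osband et al., 2016). Wu et al. (2025) also use noise to mask errors in unexplored directions.

Algorithm 2 cannot compete directly with a policy that exploits such directions. We instead compare it with a *noisy optimal policy*,
$$\widetilde\pi:=\mathrm{Greedy}(\theta^\star,\kappa^3).$$

**Lemma 4.2.** Let $f\ge0$ be admissible with total at most $L$. Suppose that $\pi=\mathrm{Greedy}(w,\kappa^5)$ satisfies $\|w_h-\theta_h^{\pi,f}\|_{\Lambda_h}\le\eta$ for all $h$. Then
$$J^f(\widetilde\pi)\le J^f(\pi)+HL\eta\kappa^{-5}+H^2\kappa^2.$$
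The output of $\mathrm{Actor}(f)$ satisfies this hypothesis with $\eta=3BL\kappa^{21}$.

This lemma needs no coverage. It remains to grow the cover until $\widetilde\pi$ is nearly optimal.

## 5 Designing the Exploration Rewards: Calibrated Inverse Models

### 5.1 Learning the Inverse Model

Let $\chi_h(z):=\mathbf 1\{\|z\|_{\Lambda_h^{-1}}>\kappa^{-2}\}$ mark the novel feature differences. The loss of $\widetilde\pi$ is governed by
$$\omega_h(z):=\chi_h(z)\,(z^\top\theta_h^\star)^2.$$
This reward is admissible but unknown. In contrast, $\chi_h$ is known but need not be admissible.

Fix steps $t<h$ and actions $a,b$. Let $\mathbb P_t$ follow $\mu$ before step $t$ and act uniformly from then on. Under $\mathbb P_t$, we fit a function $m$ that predicts
$$y:=\Lambda_t^{-1/2}x_t(s_t,a_t)\qquad\text{from}\qquad z:=z_h^{ab}(s_h).$$
Write $e(z)=m(z)/\|m(z)\|$, with $e(z)=0$ when $m(z)=0$.

> **Algorithm 3: Calibration**
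>
> Start with $m=0$. Repeat:
>
> 1. For each test $F(z)=\frac14\chi_h(z)z_iz_jc(z)$, with $i,j\in[d]$ and $c\in\{1,e_1,\dots,e_d\}$, estimate $v_F=\mathbb E[(y-m(z))F(z)]$ within $\kappa^{21}/4$ on fresh episodes.
> 2. If some $\|\widehat v_F\|>\kappa^{21}$, set $m\leftarrow m+\widehat v_FF$. Otherwise, return $m$.

This is the boosting procedure used for multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Inverse models have been used to explore block MDPs (Mhammedi et al., 2023). Here, $m$ need not approximate $\mathbb E[y|z]$.

**Lemma 5.1.** Algorithm 3 makes at most $2d\kappa^{-42}$ updates and maintains $\sup_z\|m(z)\|\le2d\kappa^{-21}$. Its output satisfies $\mathbb E\|m(z)\|^2\le4d$ and $\|v_F\|\le2\kappa^{21}$ for every test.

### 5.2 Admissibility Guarantee

A predicted direction $e$ defines a reward at the *earlier* step $t$:
$$G_e(z'):=\min\Big\{\kappa^{-7},\ \big(|e^\top\Lambda_t^{-1/2}z'|-\kappa^7\|z'\|_{\Lambda_t^{-1}}\big)_+\Big\},\qquad f_e:=\sum_{a',b'}G_e\big(z_t^{a'b'}(s_t)\big).$$
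Call $z$ *valid* if $G_{e(z)}$ vanishes on $\Theta_t^\perp$. In that case, $f_{e(z)}$ is admissible by Lemma 4.1.

**Lemma 5.2.** Define the measure $d\nu=\omega_h(z)\|m(z)\|\,d\mathbb P_t$. Let $\theta^\circ\in\Theta_t$ be the step-$t$ weight vector of the reward $\omega_h(z_h^{ab}(s_h))$ under the uniform policy. Then
$$\int d\nu\lesssim\kappa^2,\qquad\nu(z\text{ is not valid})\lesssim\kappa^7,\qquad\Big\|\Lambda_t^{1/2}\theta^\circ-\int e(z)\,d\nu\Big\|\lesssim\kappa^{21}.$$

Thus, the unknown direction $\theta^\circ$ is nearly a weighted sum of sampled predictions, and almost all the weight lies on valid ones. The learner cannot recognize validity, so it tries every sampled prediction.

### 5.3 Putting Everything Together

Define the *novelty* of a policy as $\mathrm{nov}(\pi):=\max_h\mathbb E^\pi\operatorname{tr}(\Lambda_h^{-1}C_h(s_h))$. Let $M$ be the least positive integer with $2^M>(1+(M+1)/\lambda)^{dH}$, so that $M\lesssim1$.

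> **Algorithm 4: Actor-Critic with Calibrated Rewards**
>
> Start with $\Psi$ containing the uniform policy. Repeat:
>
> 1. Estimate the matrices $\Lambda_h$, and let $\pi^g=\mathrm{Greedy}(0,1)$.
> 2. Start a list of candidates with $\pi^g$. For each $t$, add the policy that follows $\mu$ before step $t$, acts uniformly at step $t$, and then follows $\pi^g$.
> 3. For each $t<h$ and $a,b$, run Algorithm 3. Draw $\lceil\kappa^{-14}\log(2MH^2A^2/\delta)\rceil$ fresh samples $z$ from $\mathbb P_t$. For each sample, add the candidate $\mathrm{Actor}(f_{e(z)})$.
> 4. Estimate each candidate's novelty within $1$. If some estimate exceeds $2MH+1$, append one such candidate to $\Psi$. Otherwise, return $\mathrm{Actor}(r)$.

## 6 Sample Complexity Analysis

We treat step-wise actors, log-linear actors and shared parameters in turn. Complete proofs are in the appendices.

### 6.1 Step-Wise Actors

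**Theorem 6.1.** Let $\Pi$ be step-wise with $|\Pi_h|\le N$, and let Assumption 2.1 hold. For $\epsilon,\delta\in(0,1)$ and a suitable $\xi$, with probability at least $1-\delta$, Algorithm 1 returns $\pi$ with
$$J(\pi)\ge\max_{\pi'\in\Pi}J(\pi')-\epsilon-\widetilde{\mathcal O}(dH^3\zeta)$$
after $\widetilde{\mathcal O}\big(d^3H^8W^2\epsilon^{-2}\log(N/\delta)\big)$ episodes.

*Proof Sketch.* Lemmas 3.1 and 3.2 keep the best actor and its critic feasible. Each list has length $\widetilde{\mathcal O}(d)$. When no list grows, the new residuals are combinations of quantities that the constraints already control. ∎

**Corollary 6.1.** Consider a $(\zeta,W,G)$-compatible actor, with $W,G\ge1$, that has an independent block of $d$ parameters at each step. With probability at least $1-\delta$, one can compete with its best policy up to $\epsilon+\widetilde{\mathcal O}(dH^3\zeta)$ using $\widetilde{\mathcal O}(d^4H^8G^2W^2\epsilon^{-2})$ episodes.

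**Comparison to Weisz et al. (2023) and Lin et al. (2026).** Theorem 6.1 has the $\epsilon^{-2}$ dependence of the off-policy result of Lin et al., without a linear MDP. Unlike the result of Weisz et al., it places no condition on policies outside $\Pi$ or on state values. Its dependence on $W$ is polynomial, and it makes no computational claim. Karimi and Tan (2025) prove computational hardness for a related restricted form of realizability.

### 6.2 Log-Linear Actors

**Theorem 6.2.** Suppose that $\Pi_{\rm lin}$ satisfies Assumption 2.1 with $\zeta=0$, and that Assumption 2.2 holds. For $\epsilon,\delta\in(0,1)$ and a suitable inverse-polynomial $\kappa$, Algorithm 4 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its running time and number of episodes are
$$\mathrm{poly}\big(d,A,H,B,1/\epsilon,\log(1/\delta)\big).$$

*Proof Sketch.* A determinant argument bounds the number of rounds by $M$. In the last round, every candidate has small novelty, so Lemma 4.2 bounds the value of $\widetilde\pi$ for almost every valid reward. Lemma 5.2 transfers this bound to $\omega_h$. Hence $\widetilde\pi$ is nearly optimal, and the final call to Algorithm 2 competes with it. ∎

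**Comparison to Mhammedi (2024), Ke et al. (2026) and Fan (2026).** All-policy linear realizability with scaled features is a special case of Theorem 6.2. For that model, Mhammedi uses a classification oracle, Ke et al. assume deterministic transitions, and Zheng (2026) assumes offline data with coverage. Fan treats Bellman completeness, which gives linear backups for every weight vector. Our assumption gives them only on the unknown subspaces $\Theta_h$. The degree of our polynomial is very large, so Theorem 6.2 establishes tractability and not a practical rate.

### 6.3 Shared Parameters

**Theorem 6.3.** For every $n\ge10$, let $H=d=n^2+n$. There are a smooth actor with parameters in $[-n,n]^d$ and $2^n$ deterministic two-action MDPs such that:

1. In each MDP, the actor is $(4n^32^{-n},\,3n^4,\,2n^2)$-compatible.
2. In each MDP, some policy of the actor has return at least $0.9$.
3. Any learner using $K$ episodes outputs, in at least one of the MDPs, a policy with expected return at most $(K+1)2^{-n}$.

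*Proof Sketch.* The learner must write a secret word and then repeat it in a lock. The actor reuses its lock parameters while writing. Its score therefore singles out the only word for which it has a non-negligible chance of passing the lock. This makes the critic accurate without revealing the secret. ∎

**Comparison to Du et al. (2020).** Their lower bounds for linear representations use inverse-polynomial approximation error. Here the error is $2^{-\Omega(\sqrt H)}$, which is harmless for step-wise actors by Corollary 6.1.

## 7 Conclusion

A critic that evaluates only the actor's own policies suffices for sample-efficient exploration when the actor is step-wise. It suffices for polynomial-time exploration when the actor is log-linear with biases and the critic is exact. Nonlinear parameter sharing can make the same task exponentially hard.

We leave three questions open. Does Theorem 6.2 hold without biases, or with critic error? Can it attain the $\epsilon^{-2}$ rate? Is exploration possible with shared parameters when the actor is log-linear or compatibility is exact?

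## A Analysis of the Optimistic Framework

### A.1 Residuals (Proof of Lemma 3.1)

Let $U_h=\mathbb E^{\pi[h]}R_h^{\pi,\theta}$. Then $U_0=\mathbb E^{\pi^0}R_0^{\pi,\theta}$ and $U_H=J(\pi)$. Moreover,
$$U_{h-1}=\mathbb E^{\pi[h-1]}R_h^{\pi,\theta}+(\psi_h^\pi)^\top\theta_h.$$
Hence $U_{h-1}-U_h=\mathcal E_h^\pi(\pi,\theta)$, and summing over $h$ proves part 1.

By (1),
$$Q_h^\pi(s,a)=\mathbb E^{\pi^0}\Big[\sum_{t\ge h}r_t+\sum_{t>h}\big(Q_t^\pi(s_t,\pi_t)-Q_t^\pi(s_t,\pi_t^0)\big)\,\Big|\,s_h=s,\ a_h=a\Big].$$
Each difference is within $2\zeta$ of $u_t^{\pi_t}(s_t)^\top\theta_t^\pi$. Rewards before step $h$ cancel in $\Delta_h^\rho$. Therefore, $\Delta_h^\rho[R_h^{\pi,\theta^\pi}]$ is within $4(H-h)\zeta$ of
$$\mathbb E^\rho\big[Q_h^\pi(s_h,\rho_h)-Q_h^\pi(s_h,\pi_h^0)\big],$$
which is within $2\zeta$ of $(\psi_h^\rho)^\top\theta_h^\pi$. This proves the first bound in part 2. The same expansion of $J(\pi)$ proves the second. ∎

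### A.2 Cuts (Proof of Lemma 3.2)

Lemma 3.1 gives $|\mathsf N[R_h^{\pi',\theta^{\pi'}}]|\le\varepsilon_c$ for every $\pi'\in\Pi$. Taking $\pi'=\pi^0$ proves the first claim.

For the second, let $\pi'$ and $\pi''$ both follow $\pi^0$ before step $t$ and $\pi$ after step $t$. At step $t$, let them use $p$ and $\pi_t^0$, respectively. Both belong to $\Pi$. Their correction terms vanish before step $t$ and agree after it. Hence,
$$R_h^{\pi',\theta^{\pi'}}-R_h^{\pi'',\theta^{\pi''}}=u_t^p(s_t)^\top\theta_t^\pi,$$
and the triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 6.1

**Spanning.** A spanned vector satisfies $\|\alpha\|^2+\xi^2\|V^{-1}v\|^2=v^\top V^{-1}v\le1$. Since $v-\sum_k\alpha_kv_k=\xi^2V^{-1}v$, we have
$$\|\alpha\|\le1,\qquad\Big\|v-\sum_k\alpha_kv_k\Big\|\le\xi.\tag{3}$$
Appending an unspanned vector at least doubles $\det V$. By the definition of $D$, a list of vectors with squared norms at most $64D$ cannot reach length $D$.

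This applies to $\mathcal L_h$, because $\|\widehat\psi_h^\rho\|\le2$. Consequently, $c=(1,-\alpha)$ satisfies $\|c\|_1\le2\sqrt D$, and $\|v_{h,t}\|\le8\sqrt D$. The length bound therefore applies to $\mathcal C_t$ too. There are at most $2HD$ rounds.

**Concentration.** Use batches of size $\mathcal O(\xi^{-2}\log(2HND/\delta))$. By Lemma E.1 and a union bound, with probability at least $1-\delta$, every batch estimates every $\mathbb E u_t^p(s_t)$ within $\xi/2$ and $\mathbb E\sum_tr_t$ within $H\xi/2$. On this event, uniformly over $\pi$ and $\|\theta_h\|\le W$, the residuals have error at most $2HW\xi$. The objective has error at most $HW\xi$.

**Optimism.** Consider a combination $\mathsf N=\Delta_h^\pi-\sum_\rho\alpha_\rho\Delta_h^\rho$ arising in step 3. By (3), the corresponding combination of the true vectors $\psi_h$ has norm at most $3\sqrt D\xi$. Hence $\varepsilon_c\le2\sqrt D\beta$.

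Let $\pi^*$ be the best policy in $\Pi$. Lemma 3.2 gives
$$|v_{h,t}^\top\theta_t^{\pi^*}|\le2\varepsilon_c+2\sqrt DW\xi\le5\sqrt D\beta.$$
Together with Lemma 3.1, this shows that $(\pi^*,\theta^{\pi^*})$ is always feasible. Every selected pair therefore satisfies $\mathbb E^{\pi^0}R_0^{\pi,\theta}\ge J(\pi^*)-2\beta$.

**The last round.** For each $h$, we have
$$\mathcal E_h^\pi(\pi,\theta)=\sum_\rho\alpha_\rho\mathcal E_h^\rho(\pi,\theta)+\Big(\psi_h^\pi-\sum_\rho\alpha_\rho\psi_h^\rho\Big)^{\!\top}\theta_h-\mathsf N\Big[\sum_tr_t\Big]-\sum_{t>h}\mathsf N[u_t^{\pi_t}(s_t)]^\top\theta_t.$$
Each of the first three terms has magnitude at most $2\sqrt D\beta$. Since $v_{h,t}$ is spanned by $\mathcal C_t$, each summand of the last term has magnitude at most
$$\sqrt D\cdot5\sqrt D\beta+W\xi+2\sqrt DW\xi\le7D\beta.$$
Thus $|\mathcal E_h^\pi(\pi,\theta)|\le7HD\beta$, and Lemma 3.1 yields
$$J(\pi^*)-J(\pi)\le9H^2D\beta=36H^3D\zeta+18H^3DW\xi.$$
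Finally, $D=\mathcal O(d\log(2d/\xi))$. Choosing $\xi=\widetilde\Theta(\epsilon/(dH^3W))$ and counting the $\mathcal O(H^2D)$ batches proves the theorem. ∎

### A.4 Proof of Corollary 6.1

Fix a parameter $\vartheta^0$, and let $\phi_h=G^{-1}\nabla_{\vartheta_h}\log\pi_h^{\vartheta^0}$. Given any $\vartheta$, replacing its $h$-th block by $\vartheta_h^0$ leaves $Q_h$ unchanged. Compatibility at this modified parameter gives Assumption 2.1 with norm bound $GW$.

Each decision rule is $G$-Lipschitz in its parameters with respect to the $\ell_1$ distance. By (1), passing to an $\epsilon/(2GH^2)$-net of each block loses at most $\epsilon/2$ in return. These nets have $\log N\le d\log(1+4RGH^2/\epsilon)$. Apply Theorem 6.1 with accuracy $\epsilon/2$. ∎

## B Analysis of the Perturbed Greedy Actor

### B.1 Admissible Rewards (Proof of Lemma 4.1)

Let $\mathcal V_t$ be the space of functions $(s,a,b)\mapsto z_t^{ab}(s)^\top\theta$ with $\theta\in\Theta_t$. It is finite-dimensional, so it is closed under pointwise limits and averages.

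For fixed noise, a greedy rule is a pointwise limit of log-linear rules. By dominated convergence and averaging over the noise, it suffices to verify admissibility for $\pi\in\Pi_{\rm lin}$. This proves the claim for the true reward.

For the second claim, action differences vanish at steps $t\ge h$. Fix $t<h$ and $\pi\in\Pi_{\rm lin}$. Let $\mathcal K$ consist of the bounded measurable functions $k$ for which the action differences of $\mathbb E^\pi[k(s_h)\mid s_t,a_t]$ belong to $\mathcal V_t$. It is a vector space closed under bounded pointwise limits.

Compare two log-linear policies that follow $\pi$ before step $h$, use rules $p$ and $q$ at step $h$, and then follow a common policy $\pi'$. Subtracting their step-$t$ action values shows that
$$\big(\phi_h(\cdot,p)-\phi_h(\cdot,q)\big)^\top\theta\in\mathcal K$$
for $\theta=\theta_h^{\pi'}$. By linearity, this holds for every $\theta\in\Theta_h$.

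Write $z=z_h^{ab}(\cdot)$. Let $q$ tend to the rule that always plays $b$. Give $p$ weights $jw$, bias $-jc$ on $a$, bias $0$ on $b$, and bias $-j^2$ elsewhere. Letting $j\to\infty$ and then $c\downarrow c_0$ gives
$$(z^\top\theta)\,\mathbf 1\{w^\top z>c_0\}\in\mathcal K.$$
Approximation by step functions gives $(z^\top\theta)\exp(w^\top z)\in\mathcal K$. These exponentials are closed under products and generate the Borel sets of the ball $\|z\|\le2$. By the functional monotone class theorem, $(z^\top\theta)F_0(z)\in\mathcal K$ for every bounded Borel $F_0$.

Finally, let $(\theta_i)$ be an orthonormal basis of $\Theta_h$, and let $S(z)=\sum_i(z^\top\theta_i)^2$. For $\gamma>0$,
$$\frac{F(z)S(z)}{S(z)+\gamma}=\sum_i(z^\top\theta_i)\,\frac{F(z)\,z^\top\theta_i}{S(z)+\gamma}\in\mathcal K.$$
Since $F$ vanishes wherever $S$ does, letting $\gamma\downarrow0$ gives $F(z)\in\mathcal K$. ∎

### B.2 Comparison with the Noisy Optimal Policy (Proof of Lemma 4.2)

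Fix $h$ and $s$, and write $\theta=\theta_h^{\pi,f}$. The Gaussians with means $w_h$ and $\theta$ and covariance $\kappa^{10}\Lambda_h^{-1}$ have total variation distance at most $\eta\kappa^{-5}$. Replacing $w_h$ by $\theta$ in the rule $\pi_h$ therefore changes $Q_h^{\pi,f}(s,\pi_h)$ by at most $L\eta\kappa^{-5}$.

Couple this modified rule and $\widetilde\pi_h$ through the same $g$. Let their actions be $a$ and $\widetilde a$, and put $z=z_h^{\widetilde aa}(s)$. Both actions are maximizers, so
$$z^\top(\theta+\kappa^5g)\le0\le z^\top(\theta_h^\star+\kappa^3g).$$
Consequently,
$$z^\top\theta\le-\kappa^5z^\top g\le\kappa^2z^\top\theta_h^\star\le H\kappa^2.$$
These bounds hold at every state. Substituting them into (1) proves the inequality.

In Algorithm 2, the vector $x_h$ has mean zero given $s_h$. The expectation in step 2 therefore equals $\Sigma_h\theta$. Assumption 2.2 gives $\|\theta\|\le BL$. By (2),
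$$\|w_h-\theta\|_{\Lambda_h}\le\lambda^{-1/2}\big(\lambda L+2\lambda BL\big)\le3BL\kappa^{21}.\qquad∎$$

## C Analysis of the Exploration Rewards

### C.1 Calibration (Proof of Lemma 5.1)

The loss $\mathbb E\|y-m(z)\|^2$ starts at $\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)\le d$. Since $|F|\le1$ and $\|\widehat v_F-v_F\|\le\|\widehat v_F\|/4$, an update changes it by at most
$$-2\widehat v_F^\top v_F+\|\widehat v_F\|^2\le-\tfrac12\|\widehat v_F\|^2.$$
The squared norms of the updates thus sum to at most $2d$. Each norm exceeds $\kappa^{21}$, which bounds both the number of updates and $\sup_z\|m(z)\|$. The loss never increases, so $\mathbb E\|m(z)\|^2\le4d$. The last claim follows from the stopping rule. ∎

### C.2 Admissibility Guarantee (Proof of Lemma 5.2)

We use the identity
$$\sum_{a,b}\|z_h^{ab}(s)\|_{\Lambda_h^{-1}}^2=2A^2\operatorname{tr}\big(\Lambda_h^{-1}C_h(s)\big).\tag{4}$$
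The law $\mathbb P_t$ replaces the switching time $\tau$ of $\mu$ by $\min\{\tau,t\}$. Its distribution of $s_h$ is therefore at most $H$ times that under $\mu$. By (2), (4) and Markov's inequality,
$$\mathbb P_t\big(\chi_h(z)=1\big)\le2A^2Hd\,\kappa^4.\tag{5}$$
Since $\omega_h\lesssim\chi_h$, the Cauchy–Schwarz inequality and Lemma 5.1 give $\int d\nu\lesssim\kappa^2$.

Fix $c\in\{1,e_1,\dots,e_d\}$. The function $\omega_hc$ vanishes on $\Theta_h^\perp$, so it is an admissible reward. Let $\theta^c\in\Theta_t$ be its step-$t$ weight vector under the uniform policy. Then $\|\theta^c\|\lesssim1$ and
$$\mathbb E[y\,\omega_h(z)c(z)]=\Lambda_t^{-1/2}\Sigma_t\theta^c.$$
Moreover, $\omega_hc$ is a combination of the tests with coefficients $4\theta_{h,i}^\star\theta_{h,j}^\star$. By Lemma 5.1 and (2),
$$\Big\|\int e(z)c(z)\,d\nu-\Lambda_t^{1/2}\theta^c\Big\|=\big\|\mathbb E[m(z)\omega_h(z)c(z)]-\Lambda_t^{1/2}\theta^c\big\|\lesssim\kappa^{21}.\tag{6}$$
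The case $c=1$ is the third claim.

Let $P$ be the orthogonal projector onto $\Lambda_t^{-1/2}\Theta_t^\perp$. It annihilates every $\Lambda_t^{1/2}\theta^c$. Applying (6) to each column of $\int ee^\top d\nu$ gives
$$\int\|Pe\|^2d\nu=\operatorname{tr}\Big(P\int ee^\top d\nu\Big)\lesssim\kappa^{21}.$$
Hence $\nu(\|Pe\|>\kappa^7)\lesssim\kappa^7$.

If $\|Pe\|\le\kappa^7$ and $z'\in\Theta_t^\perp$, then $|e^\top\Lambda_t^{-1/2}z'|\le\kappa^7\|z'\|_{\Lambda_t^{-1}}$, so $G_e(z')=0$. This proves the second claim. ∎

### C.3 Proof of Theorem 6.2

We first assume that all estimates meet their tolerances.

**Number of rounds.** Let $S_h=|\Psi|\Sigma_h$. While $|\Psi|\le M$, equation (2) gives $\Lambda_h\succeq(S_h+\lambda I)/(2M)$. Appending $\pi$ increases $S_h$ by at least $\mathbb E^\pi C_h/H$. Since $\mathrm{nov}(\pi)>2MH$, some $h$ satisfies
$$\operatorname{tr}\big((S_h+\lambda I)^{-1}\,\mathbb E^\pi C_h/H\big)>1.$$
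Thus $\prod_h\det(I+S_h/\lambda)$ at least doubles. This product is at most $(1+|\Psi|/\lambda)^{dH}$, so the algorithm stops within $M$ rounds.

From now on, consider the last round. Every candidate then has novelty at most $2MH+2$.

**Loss of the noisy optimal policy.** Let $a$ be optimal at $(h,s)$, and let $z=z_h^{ab}(s)$. If $\widetilde\pi$ plays $b$, it loses $z^\top\theta_h^\star\le\kappa^3|z^\top g|$. The expected loss from this event is at most
$$\min\big\{\kappa^3\|z\|_{\Lambda_h^{-1}},\ |z^\top\theta_h^\star|\big\}\le\kappa+\omega_h(z)/\kappa.$$
Here we use the first term of the minimum when $\chi_h(z)=0$, and the second otherwise. By (1),
$$J^\star-J(\widetilde\pi)\le\sum_{h,a,b}\Big(\kappa+\kappa^{-1}\,\mathbb E^{\widetilde\pi}\omega_h\big(z_h^{ab}(s_h)\big)\Big).\tag{7}$$

Fix $h,a,b$, and let $\theta_t^\circ$ be the vector of Lemma 5.2 for step $t$. Applying (1) against the uniform policy gives
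$$\mathbb E^{\widetilde\pi}\omega_h=\mathbb E^{\rm unif}\omega_h+\sum_{t<h}\mathbb E^{\widetilde\pi}\big[x_t(s_t,a_t)^\top\theta_t^\circ\big].\tag{8}$$
The first term is $\lesssim\kappa^4$ by (5), since $\mathbb P_1$ is the uniform policy. Fix $t<h$. We show that its term in (8) is $\lesssim\kappa^2$.

**Sampled rewards.** Suppose that a sampled $z$ is valid, and let $e=e(z)$. By (4), the candidate $\mathrm{Actor}(f_e)$ has $f_e$-value at most $A^2\sqrt{4MH+4}$. Lemma 4.2 with $L=A^2\kappa^{-7}$ gives
$$J^{f_e}(\widetilde\pi)\le C_0:=A^2\sqrt{4MH+4}+3A^4BH+H^2\lesssim1.\tag{9}$$

Call $z$ *bad* if it is valid and $J^{f_{e(z)}}(\widetilde\pi)>C_0$. In each round, this set is determined before the samples are drawn. With probability at least $1-\delta/2$, every bad set of $\mathbb P_t$-probability at least $\kappa^{14}$ is hit, over all rounds and all $(t,h,a,b)$.

By (9), no sample in the last round is bad. Its bad set therefore has probability below $\kappa^{14}$. By the Cauchy–Schwarz inequality, it has $\nu$-measure $\lesssim\kappa^7$. Let $\mathcal G$ be the set of valid $z$ that are not bad. Lemma 5.2 gives $\nu(\mathcal G^c)\lesssim\kappa^7$.

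**Bounding the remainder.** For $\|z'\|\le2$, define
$$T(z'):=\Big(|z'^\top\theta_t^\circ|-\int_{\mathcal G}G_{e(z)}(z')\,d\nu(z)\Big)_+.$$
This function vanishes on $\Theta_t^\perp$ and satisfies $T\lesssim1$. We claim that
$$T(z')\lesssim\kappa^7\|z'\|_{\Lambda_t^{-1}}.\tag{10}$$
Write $w=\Lambda_t^{-1/2}z'$. The claim is immediate if $\|w\|>\kappa^{-7}$. Otherwise, $|e^\top w|\le G_e(z')+\kappa^7\|w\|$, and
$$|z'^\top\theta_t^\circ|\le\int|e^\top w|\,d\nu+\Big\|\Lambda_t^{1/2}\theta_t^\circ-\int e\,d\nu\Big\|\,\|w\|.$$
Splitting the first integral over $\mathcal G$ and $\mathcal G^c$ and using Lemma 5.2 proves (10).

The reward $f=\sum_{a',b'}T(z_t^{a'b'}(s_t))$ is admissible. Its weight vectors under $\pi^g$ vanish at steps $t'\ge t$. For $t'<t$, let $\theta=\theta_{t'}^{\pi^g,f}$. Then $\theta^\top\Sigma_{t'}\theta$ is the expected variance of $Q_{t'}^{\pi^g,f}$ over a uniform action. It is therefore at most $\mathbb E f^2$ under the candidate of step 2 that acts uniformly at $t'$.

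By (4), (10) and that candidate's novelty bound, $\mathbb E f^2\lesssim\kappa^{14}$. With (2) and $\|\theta\|\lesssim1$, this gives $\|\theta\|_{\Lambda_{t'}}\lesssim\kappa^7$. Similarly, $J^f(\pi^g)\lesssim\kappa^7$.

Rescaling pure noise does not change its maximizers, so $\pi^g=\mathrm{Greedy}(0,\kappa^5)$. Lemma 4.2 therefore applies with zero critic and $\eta\lesssim\kappa^7$. It gives $J^f(\widetilde\pi)\lesssim\kappa^2$.

**Putting everything together.** The vector $x_t$ is an average of feature differences. Hence,
$$\mathbb E^{\widetilde\pi}[x_t^\top\theta_t^\circ]\le\mathbb E^{\widetilde\pi}\sum_{a',b'}\big|z_t^{a'b'}(s_t)^\top\theta_t^\circ\big|\le C_0\,\nu(\mathcal G)+J^f(\widetilde\pi)\lesssim\kappa^2.$$
Equations (7) and (8) now give $J^\star-J(\widetilde\pi)\lesssim\kappa$. By Lemma 4.2, the output $\mathrm{Actor}(r)$ loses a further $\lesssim\kappa^2$. An inverse-polynomial $\kappa$ makes the total at most $\epsilon$.

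It remains to account for estimation and running time. There are polynomially many estimates, and each is a mean of fresh, polynomially bounded vectors or matrices. By Lemma E.1, polynomial batches make all of them accurate with probability at least $1-\delta/2$. The inverse model is evaluated by replaying its updates. A policy in the cover is executed by unrolling at most $M$ nested mixtures. The total running time is therefore polynomial. ∎

## D Proof of the Lower Bound (Theorem 6.3)

**The MDPs.** The actions are $\pm1$, and the MDPs are indexed by $v\in\{\pm1\}^n$. During the first $n$ steps, the state is the word $x$ of actions played so far. The complete word $v$ leads to a lock. Every other word leads to an absorbing state $\bot$.

The lock has states $(j,k)\in[n]^2$ in lexicographic order. At $(j,k)$, action $v_j$ advances and the other action leads to $\bot$. The correct action at $(n,n)$ earns reward $1$. All other rewards are zero.

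**The actor.** Let $\operatorname{sig}$ be the logistic function. The parameters are $\vartheta_{jk}$ for $j,k\in[n]$, together with $u_0,\dots,u_{n-1}$. Set $\pi(a|s)=\operatorname{sig}(a\,\ell(s))$, where
$$\ell(j,k)=\vartheta_{jk},\qquad\ell(\bot)=0,\qquad\ell(x)=u_{|x|}\Gamma(x),\qquad\Gamma(x)=\prod_{j\le|x|}\prod_{k\le n}\operatorname{sig}(x_j\vartheta_{jk}).$$
This actor does not depend on $v$.

**Compatibility.** Let $\Delta(s)=Q^\pi(s,1)-Q^\pi(s,-1)$. The advantage is $a\operatorname{sig}(-a\ell(s))\,\Delta(s)$, and the score is $a\operatorname{sig}(-a\ell(s))\,\nabla\ell(s)$. The score has norm at most $\sqrt{1+n^4}\le2n^2$. It suffices to approximate $\Delta$ by $w^\top\nabla\ell$.

Set $w_{jk}=\Delta(j,k)\in[-1,1]$. This is exact on the lock and at $\bot$. For a word $x$ of length $i$,
$$w^\top\nabla\ell(x)=\Gamma(x)\big(w_i+u_iq(x)\big),\qquad q(x)=\sum_{j\le i}\sum_kw_{jk}\,x_j\operatorname{sig}(-x_j\vartheta_{jk}),$$
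and $|q(x)|\le n^2$.

We also have $|\Delta(x)|\le\Gamma(x)$. Indeed, $\Delta(x)=0$ unless $x$ is a prefix of $v$. In that case, $|\Delta(x)|$ is at most the probability of passing the lock, which is $\Gamma(v)\le\Gamma(x)$.

Let $\widehat x$ maximize $\Gamma$ among words of length $i$. Any other such word $x$ differs from it in some position. Since $\operatorname{sig}(t)\operatorname{sig}(-t)\le1/4$, we have $\Gamma(x)\Gamma(\widehat x)\le4^{-n}$, and hence $\Gamma(x)\le2^{-n}$. Choose
$$w_i=\Delta(\widehat x)/\Gamma(\widehat x)-u_iq(\widehat x).$$
Then $|w_i|\le1+n^3$, and the approximation is exact at $\widehat x$. At every other word, the error is at most $2^{-n}(2+2n^3)\le4n^32^{-n}$. Finally, $\|w\|\le3n^4$. This proves part 1, with a single $w$ for all steps.

**A good policy.** Take $\vartheta_{jk}=nv_j$ and $u_i=nv_{i+1}$. Then $\Gamma(v)\ge1-n^2\exp(-n)\ge1/2$, so each writing step errs with probability at most $\exp(-n/2)$. The return is at least $1-n^2\exp(-n)-n\exp(-n/2)\ge0.9$. This proves part 2.

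**Hardness.** Draw $v$ uniformly. Couple the learner with a run in which every word leads to $\bot$. The two runs agree unless the second one writes $v$, which has probability at most $K2^{-n}$. The output of the second run is independent of $v$, so its expected return is at most $2^{-n}$. The learner's expected return, averaged over $v$, is therefore at most $(K+1)2^{-n}$. This proves part 3. ∎

## E Technical Tools

**Lemma E.1.** Consider $k$ independent, identically distributed random vectors of Euclidean norm at most $c$. With probability at least $1-\delta$, their empirical mean is within $c\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt k$ of their expectation.

*Proof.* The expected deviation is at most $c/\sqrt k$. Changing one vector changes the deviation by at most $2c/k$. McDiarmid's inequality gives the claim. For matrices, apply it with the Frobenius norm. ∎
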